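\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Analysis of Resparsification by a Concave Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-page proof of Pachocki's theorem that adaptive resampling of the rows of a matrix does not accumulate spectral error.
The proof tracks a single potential function and assumes no matrix concentration inequality or trace inequality.
It shows that the offline matrix Chernoff bound holds, with no loss, for the whole course of the resampling process.
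\end{abstract}

\section{Introduction}

This note concerns the task of replacing a tall $n\times d$ matrix $\bv{A}$ by a matrix $\tilde{\bv{A}}$, made of a few rescaled rows of $\bv{A}$, for which $\tilde{\bv{A}}^\top\tilde{\bv{A}}$ is within a factor $1\pm\epsilon$ of $\bv{A}^\top\bv{A}$.
Given all of $\bv{A}$, independent sampling by leverage scores achieves this with $O(\epsilon^{-2}d\log d)$ rows \cite{SS08}.
For rows arriving in a stream, Kelner and Levin \cite{KL13} suggested \emph{resparsifying}: each time memory fills up, the stored rows are sampled again.
The difficulty is that later sampling decisions then depend on earlier outcomes.

Pachocki \cite{Pac16} modeled this dependence as a game and proved that the adversary is unlikely to win it.
His proof extends the game so that the peak weights of the rows become independent, applies the matrix Chernoff bound \cite{Tro12} to them, deduces a bound on the quadratic variation of a matrix martingale, and ends with the matrix Freedman inequality \cite{Tro11}.
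Both inequalities are derived from Lieb's concavity theorem \cite{Lie73}.
Kyng, Pachocki, Peng and Sachdeva \cite{KPPS17} take the same steps for a more general game, and these are the simplest earlier proofs that we know of.
Related martingale arguments handle the original Kelner--Levin algorithm \cite{CLV16} and online sampling of adaptively chosen rows \cite{GKPZZ26}.

Our proof has two steps: a certain potential is concave in each weight, and it is large whenever the adversary has won.
There is no coupling with independent variables and no quadratic variation to control.
The two matrix inequalities, and Lieb's theorem behind them, give way to a short computation of a second derivative.

The potential has a history.
Trace exponentials were brought into matrix concentration by Ahlswede and Winter \cite{AW02}.
Ours is a rank-one case of the pessimistic estimator that Harvey and Olver \cite[Theorem~3.8]{HO14} extracted from \cite{Tro12} to analyze the output of pipage rounding.
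The idea of following a concave estimator through a dependent random process is also theirs.
The concavity that we need is a special case of Lieb's theorem.
What we add is the observation that, in suitable coordinates, this estimator controls every position of the game, and that the whole argument can then be carried out from first principles.

\section{Preliminaries}

Throughout, $\bv{a}_1,\ldots,\bv{a}_n\in\mathbb{R}^d$ are fixed vectors with
\[
    \sum_{i=1}^n \bv{a}_i\bv{a}_i^\top=\bv{I}.
\]
Logarithms are natural, $\norm{\cdot}$ is the Euclidean norm, $\preceq$ is the semidefinite order, and $\bv{B}^+$ is the pseudoinverse of $\bv{B}$.
We need two textbook facts, whose proofs we recall.

\begin{fact}[Duhamel's formula]
\label{fact:duhamel}
For square matrices $\bv{G},\bv{P}$ and $\bv{K}=\bv{G}+s\bv{P}$,
\[
    \frac{d}{ds}\,e^{\bv{K}}=\int_0^1 e^{r\bv{K}}\,\bv{P}\,e^{(1-r)\bv{K}}\,dr.
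\]
\end{fact}
Indeed, integrating the $r$-derivative of $e^{r(\bv{K}+t\bv{P})}e^{(1-r)\bv{K}}$ gives
$e^{\bv{K}+t\bv{P}}-e^{\bv{K}}=t\int_0^1 e^{r(\bv{K}+t\bv{P})}\bv{P}e^{(1-r)\bv{K}}\,dr$.
Divide by $t$ and let $t\to0$.

\begin{fact}[Ville's inequality]
\label{fact:ville}
If $Z_0,Z_1,\ldots$ is a nonnegative scalar supermartingale and $L>0$, then
$\Pr[\exists k: Z_k\geq L]\leq \mathbb{E}[Z_0]/L$.
\end{fact}
To see this, stop the process when it first reaches $L$ or more, apply Markov's inequality at time $k$, and let $k\to\infty$.

\section{The Game}

The game of \cite{Pac16} has parameters $\epsilon\in(0,\frac12)$ and $c>0$.
Each row carries a weight $w_i$, initially $1$, and we write
\[
    \bv{M}:=\sum_{i=1}^n w_i\,\bv{a}_i\bv{a}_i^\top .
\]
A move has two parts:
\begin{enumerate}
    \item Knowing the history so far, the adversary names a row $i$ with $w_i\neq0$ and $2w_i\norm{\bv{a}_i}^2\leq 1/c$.
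    \item A fresh fair coin decides whether $w_i$ becomes $2w_i$ or $0$.
\end{enumerate}
The adversary wins as soon as $(1-\epsilon)\bv{I}\preceq\bv{M}\preceq(1+\epsilon)\bv{I}$ fails, and loses if the legal moves run out before that happens.

We may assume that $0<c\norm{\bv{a}_i}^2\leq1$ for every $i$.
Zero rows do not affect $\bv{M}$ and can be dropped.
A row with $c\norm{\bv{a}_i}^2>1$ can be replaced by $m=\lceil c\norm{\bv{a}_i}^2\rceil$ copies of $\bv{a}_i/\sqrt m$, because neither the row nor its copies can ever be named.
Each row can now be named only boundedly many times, so the game ends.

\begin{theorem}
\label{thm:main}
Under any strategy, the adversary wins with probability at most $2d\,e^{-c\epsilon^2/3}$.
In particular, for $d\geq2$ and the value $c=100\epsilon^{-2}\log d$ used in \cite{Pac16}, the adversary loses with probability at least $1-2d^{-32}$.
\end{theorem}

\section{Concavity of the Potential}

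We measure each weight as a fraction of its cap. Put
\[
    \bv{u}_i:=\frac{\bv{a}_i}{\norm{\bv{a}_i}},
    \qquad
    x_i:=c\,w_i\norm{\bv{a}_i}^2,
    \qquad\text{so that}\qquad
    c\,\bv{M}=\sum_{i=1}^n x_i\,\bv{u}_i\bv{u}_i^\top .
\]
The rules keep every $x_i$ in $[0,1]$.
For a parameter $\theta>-1$, define
\[
    \bv{H}:=\sum_{i=1}^n\log(1+\theta x_i)\,\bv{u}_i\bv{u}_i^\top
    \qquad\text{and}\qquad
    \Phi:=\tr e^{\bv{H}}.
\]

\begin{lemma}
\label{lem:concave}
The potential $\Phi$ is concave in each $x_i\in[0,1]$ when the other coordinates are fixed.
\end{lemma}

\begin{proof}
Write $\bv{u}=\bv{u}_i$, and let $\bv{G}$ be the sum of the terms of $\bv{H}$ other than the $i$-th.
Set $\bv{K}=\bv{G}+s\,\bv{u}\bv{u}^\top$ and $f(s)=\tr e^{\bv{K}}$.
Taking the trace in Fact~\ref{fact:duhamel}, and then using that fact again, we get
\[
    f'(s)=\bv{u}^\top e^{\bv{K}}\bv{u},
    \qquad
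    f''(s)=\int_0^1\bigl(\bv{u}^\top e^{r\bv{K}}\bv{u}\bigr)\bigl(\bv{u}^\top e^{(1-r)\bv{K}}\bv{u}\bigr)\,dr.
\]
Let $\bv{K}$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $\bv{v}_j$.
The numbers $p_j=(\bv{u}^\top\bv{v}_j)^2$ sum to $1$, so for $r\in[0,1]$ the concavity of $t\mapsto t^r$ gives
\[
    \bv{u}^\top e^{r\bv{K}}\bv{u}=\sum_j p_j\bigl(e^{\lambda_j}\bigr)^r\leq\Bigl(\sum_j p_je^{\lambda_j}\Bigr)^r=f'(s)^r.
\]
The integrand is therefore at most $f'(s)^rf'(s)^{1-r}$, and $f''\leq f'$.
Hence, for $y>0$,
\[
    \frac{d^2}{dy^2}f(\log y)=\frac{f''(\log y)-f'(\log y)}{y^2}\leq0.
\]
Finally, $\Phi=f(\log y)$ with $y=1+\theta x_i$, which is positive and affine in $x_i$.
\end{proof}

\section{The Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=\epsilon$ for the event that an eigenvalue of $\bv{M}$ ever exceeds $1+\epsilon$, and $\theta=-\epsilon$ for the event that one ever falls below $1-\epsilon$.

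Given the history and the adversary's choice, a move changes only one $x_i$ and preserves its mean.
By Lemma~\ref{lem:concave} and Jensen's inequality, $\Phi$ is thus a nonnegative supermartingale (held constant once the game is over).

The concave function $x\mapsto\log(1+\theta x)$ on $[0,1]$ lies above its chord and below its tangent at $0$, that is, $x\log(1+\theta)\leq\log(1+\theta x)\leq\theta x$.
Putting $x=x_i$, multiplying by $\bv{u}_i\bv{u}_i^\top$ and summing, we obtain
\begin{equation}
\label{eq:sandwich}
    c\log(1+\theta)\,\bv{M}\;\preceq\;\bv{H}\;\preceq\;c\,\theta\,\bv{M}.
\end{equation}
At the start $\bv{M}=\bv{I}$, and the upper bound gives $\Phi\leq d\,e^{c\theta}$.
When the event in question occurs, $\bv{M}$ has an eigenvalue $\lambda$ for which $\lambda-(1+\theta)$ has the same sign as $\log(1+\theta)$.
At that moment the lower bound in \eqref{eq:sandwich} gives
\[
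    \Phi\geq e^{\lambda_{\max}(\bv{H})}\geq e^{c\lambda\log(1+\theta)}\geq(1+\theta)^{c(1+\theta)}.
\]
By Fact~\ref{fact:ville}, the event has probability at most
\begin{equation}
\label{eq:chernoff}
    d\left(\frac{e^{\theta}}{(1+\theta)^{1+\theta}}\right)^{c}\leq d\,e^{-c\epsilon^2/3}.
\end{equation}
The last inequality holds because $h(t)=(1+t)\log(1+t)-t$ has $h(0)=h'(0)=0$ and $h''(t)=1/(1+t)\geq\frac23$ for $|t|\leq\frac12$.
Adding the bounds for the two events proves the theorem.
\end{proof}

\begin{remark}
The left side of \eqref{eq:chernoff} is exactly the matrix Chernoff bound of \cite{Tro12} for independent positive semidefinite summands of norm at most $1/c$ whose means add up to $\bv{I}$.
We used only that a move changes one coordinate, preserves its conditional mean, and keeps it in $[0,1]$.
The same proof therefore covers the game of \cite[Theorem~3.1]{KPPS17}, in which the adversary also chooses a probability $p$, and $w_i$ becomes $w_i/p$ with probability $p$ and $0$ otherwise.
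\end{remark}

\section{Application to Streaming Sparsification}

For completeness we derive the streaming guarantee of \cite{Pac16}, by the reduction sketched there and carried out in \cite{KPPS17}.
Figure~\ref{fig:stream} restates the algorithm with two details made explicit: doubling acts on the weight of a row, and the scores are recomputed if no row is eligible.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
$\textsc{Streaming-Sample}(\bv{A},\epsilon)$, for a matrix $\bv{A}$ with rows $\bv{a}_1,\ldots,\bv{a}_n\in\mathbb{R}^d$, $d\geq2$, and $\epsilon\in(0,\frac12)$.
\begin{enumerate}
    \item Start with $S=\emptyset$ and $c=100\epsilon^{-2}\log d$.
    \item When row $i$ arrives, insert $i$ into $S$ with $w_i=1$. If now $|S|>20dc$:
    \begin{enumerate}
        \item With $\bv{B}=\sum_{j\in S}w_j\bv{a}_j\bv{a}_j^\top$, compute the scores $l_j=w_j\bv{a}_j^\top\bv{B}^+\bv{a}_j$ for $j\in S$.
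        \item Repeat until $|S|\leq10dc$: choose $j\in S$ with $l_j<\frac1{4c}$, first redoing (a) if there is none; then, by a fair coin, either delete $j$ from $S$ or double both $w_j$ and $l_j$.
    \end{enumerate}
    \item Output the matrix $\tilde{\bv{A}}$ with rows $\sqrt{w_j}\,\bv{a}_j$, $j\in S$.
\end{enumerate}
\end{minipage}}
\caption{The streaming algorithm of \cite{Pac16}, written with weights.}
\label{fig:stream}
\end{figure}

Freshly computed scores sum to $\operatorname{rank}\bv{B}\leq d$, so one of them is below $\frac1{4c}$ whenever $|S|>10dc$.
Each coin deletes a row with probability $\frac12$.
The algorithm therefore halts almost surely, and it never stores more than $20dc+1$ rows.

\begin{theorem}
For every fixed $\bv{A}$, with probability at least $1-2d^{-32}$ the output of the algorithm satisfies
\[
    (1-\epsilon)\bv{A}^\top\bv{A}\preceq\tilde{\bv{A}}^\top\tilde{\bv{A}}\preceq(1+\epsilon)\bv{A}^\top\bv{A}.
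\]
\end{theorem}

\begin{proof}
Neither the scores nor the conclusion changes if we restrict to the row space of $\bv{A}$ and apply an invertible linear map there.
So we may assume that $\bv{A}^\top\bv{A}=\bv{I}$, in dimension at most $d$, with the value of $c$ unchanged.
Give weight $1$ to unread rows and weight $0$ to deleted rows.
Then $\bv{M}$ starts at $\bv{I}$, ends at $\tilde{\bv{A}}^\top\tilde{\bv{A}}$, and changes only when a coin is tossed.

Regard the algorithm as the adversary. We check that its moves are legal until it wins.
Whenever scores are computed before a win, $\bv{B}\preceq\bv{M}\preceq(1+\epsilon)\bv{I}$.
Each stored $\bv{a}_j$ lies in the range of $\bv{B}$, and hence
\[
    w_j\norm{\bv{a}_j}^2\leq(1+\epsilon)\,l_j.
\]
Doubling both $w_j$ and $l_j$ preserves this inequality.
A chosen row thus has $2w_j\norm{\bv{a}_j}^2<\frac{1+\epsilon}{2c}<\frac1c$, as the rules require.
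If the algorithm halts before the game ends, let the adversary play on arbitrarily.
An incorrect output implies a win for this adversary, and Theorem~\ref{thm:main} bounds the probability of a win by $2d\,e^{-c\epsilon^2/3}\leq2d^{-32}$.
\end{proof}

\end{document}
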